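# Shrink and Wait: The Sharp Price of Linear Speedup for a Stochastic Primal Dual Method on Non-smooth Decentralized Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switching algorithm of Sharma, Narayanan and Balamurugan first runs an inexact primal dual hybrid gradient method (IPDHG) with plain stochastic gradients. Their bound on the level at which this phase saturates does not improve with the number $m$ of nodes. We study how far the bound can be improved when the step size is tuned to the problem. On every network with self-weights at most $1/2$, we construct a single problem on which no step size in the first $N$ dyadic scales gains more than a factor $N^{\alpha^\star+o(1)}$. Conversely, on the complete graph, most dyadic step sizes in this range gain a factor of order $\min\{m,N^{\alpha^\star}\}$, whatever the dimension and the non-smooth terms. The exponent $\alpha^\star$ is determined by the phase of an explicit linear filter. With the original parameters and no compression, $1/\alpha^\star\approx3.78$. Thus a linear speedup on the complete graph requires a step size $\exp(-m^{1/\alpha^\star+o(1)})$ in the worst case, whereas a step size of order $1/m$ suffices for smooth problems.

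## I. Introduction

Consider $m$ nodes of a connected network that cooperate, without a server, to solve

$$\min_{x}\max_{y}\ \frac1m\sum_{i=1}^m f_i(x,y)+g(x)-r(y),\qquad f_i=\frac1n\sum_{l=1}^n f_{il}.\tag{SPP}$$

Node $i$ holds the smooth, strongly convex-strongly concave function $f_i$. The convex terms $g$ and $r$ are shared and may be non-smooth.

The algorithm C-DPSSG of [1] runs IPDHG with a general stochastic gradient oracle (GSGO) and a constant step size $s$, and later switches to a variance reduced oracle. The value of the first phase depends on the mean squared error $V(s)$ at which it saturates. We call $V(s)$ the *noise floor* and normalize it as

$$\Gamma(s)=\frac{\mu V(s)}{s\sigma^2},$$

where $\mu$ is the strong convexity constant and $\sigma^2$ is the gradient variance at the solution.

Lemma 1 of [1], which uses second moments in place of variances, gives $\Gamma(s)=O(1)$ for small $s$. A single node achieves this on its own. A *linear speedup* means $\Gamma(s)=O(1/m)$. When $g=r=0$, it holds as soon as $s$ is inverse polynomial in the network parameters. We ask how small $s$ must be in general. Since $s$ may be tuned to the problem, a lower bound must defeat all step sizes in a range with one instance.

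Our **contributions** are as follows.

1. We associate with IPDHG an explicit exponent $\alpha^\star\in(0,1)$. For the uncompressed parameters of [1], $\alpha^\star\approx0.2645$.
2. For every $\alpha>\alpha^\star$, every $N$, and every network with self-weights at most $1/2$, we construct an instance with $\Gamma(s)\ge cN^{-\alpha}$ whenever $2^{-N}\le\mu s\le1/2$. The constant $c$ does not depend on the network. The local functions are identical and perfectly conditioned.
3. On the complete graph we prove the matching bound. For every instance, the average of $\Gamma$ over $N$ consecutive dyadic step sizes is $O(1/m+N^{-\alpha^\star})$.

**Notations:** We write $z=(x,y)$, $h(z)=g(x)+r(y)$ and $F_{il}=(\nabla_xf_{il},-\nabla_yf_{il})$. Let $F_i$ be the average of $F_{il}$ over $l$, and $F$ the average of $F_i$ over $i$. The saddle point is $z^\star$. The Euclidean norm is $|\cdot|$. For a stacked vector $\mathbf z=(z^1,\dots,z^m)$ we put $|\mathbf z|^2=\frac1m\sum_i|z^i|^2$ and $\bar z=\frac1m\sum_iz^i$. Matrices of size $m\times m$ act on the node index, and $J=\frac1m\mathbf 1\mathbf 1^\top$. The imaginary unit is $\mathrm i$.

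**Paper Organization:** Sections II and III give the algorithm and the assumptions. Section IV introduces the exponent, Section V states the main results, and Section VI discusses related work. All proofs are in the appendices.

## II. Algorithm Description

We study IPDHG without compression, which is the case $\delta=0$ of [1]. At time $t$, each node $i$ independently draws a uniform index $l^i_t\in\{1,\dots,n\}$ and evaluates $\mathcal G^i_t=F_{i l^i_t}(z^i_t)$.

Let $W$ be the weight matrix, $\gamma$ the consensus parameter, and $B=I-\frac\gamma2(I-W)$. Write $\mathbf d_t$ for $s$ times the multiplier $D_t$ of [1], with $\mathbf d_0=0$. The updates are

$$\begin{aligned}
\mathbf w_t&=\mathbf z_t-s\mathcal G_t, & \hat{\mathbf z}_{t+1}&=B(\mathbf w_t-\mathbf d_t),\\
\mathbf d_{t+1}&=B\mathbf d_t+(I-B)\mathbf w_t,\qquad & z^i_{t+1}&=\operatorname{prox}_{sh}(\hat z^i_{t+1}).
\end{aligned}\tag{1}$$

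## III. Assumptions

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Each $F_{il}$ is $L$-Lipschitz. We put $\kappa_f=L/\mu$.

**Assumption 2.** The functions $g$ and $r$ are proper, closed and convex.

**Assumption 3.** We have $m\ge2$. The matrix $W$ is symmetric, nonnegative and stochastic, and its eigenvalue $1$ is simple. We denote by $\kappa_g$ the ratio of the largest to the smallest positive eigenvalue of $I-W$.

**Assumption 4.** The parameters satisfy $0<s\le\mu/(2L^2)$ and $0<\gamma\le1/(4\lambda_{\max}(I-W))$. The value of $\gamma$ is held fixed as $s$ varies.

By Assumption 4, $b:=\lambda_{\min}(B)\in[7/8,1)$. The uncompressed choice in [1] gives $b=7/8$ on every network. The second largest eigenvalue of $B$ is $b_2=1-(1-b)/\kappa_g$. We define

$$\sigma^2=\frac1{mn}\sum_{i,l}|F_{il}(z^\star)-F_i(z^\star)|^2$$

and suppose that $\sigma>0$.

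## IV. Understanding the Saturation Behavior of IPDHG with GSGO

We first record that the noise floor is well defined, and that smooth problems reach a linear speedup early.

**Lemma 1.** *Under Assumptions 1–4, the limit $V(s)=\lim_{t\to\infty}\frac1m\sum_iE|z^i_t-z^\star|^2$ exists and does not depend on $\mathbf z_0$. If $g=r=0$, then*

$$\Gamma(s)\le16\kappa_f^2\Big(\frac1m+\frac{\mu s\,\kappa_g}{1-b}\Big).$$

In the stationary regime, eliminating $\mathbf d$ from (1) gives

$$\hat{\mathbf z}_t=\sum_{\tau\ge1}K_\tau\mathbf w_{t-\tau},\qquad K_1=B,\qquad K_\tau=-(I-B)B^{\tau-1}\quad(\tau\ge2).\tag{2}$$

On the eigenspace of $B$ with eigenvalue $\beta$, this filter has transfer function

$$k_\beta(X)=\frac{\beta X(1-X)}{1-\beta X}\quad(\beta<1),\qquad k_1(X)=X.$$

Define

$$\phi=\max_\omega\big|\arg\big(1-k_b(e^{\mathrm i\omega})\big)\big|,\qquad \alpha^\star=\alpha^\star(b)=1-\frac{2\phi}\pi.\tag{3}$$

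**Lemma 2.** *Let $b\in[7/8,1)$.*

*(a) For $\beta\in[b,1]$ and $|X|=1$, we have $|k_\beta(X)|\le1$ and $\operatorname{Re}(1-k_\beta(X))\ge\frac3{16}|1-X|^2$. This real part is strictly positive if $\beta<1$.*

*(b) There is $\omega^\star\in(0,\pi)$ such that $-\frac\pi2<\arg(1-k_\beta(e^{\mathrm i\omega^\star}))\le-\phi$ for all $\beta\in[b,1]$.*

*(c) With $q=1-\cos\omega$,*

$$\tan\frac{\pi\alpha^\star}2=\min_{\omega\in(0,\pi):\ 2q>1-b}\ \frac1{\sin\omega}\Big(q+\frac{(1-b)^2}{b\,(2q-1+b)}\Big),$$

*and $\alpha^\star=\Theta(\sqrt{1-b})$.*

For $b=7/8$ the minimum is about $0.4412$, attained near $\omega=0.655$. Hence $\alpha^\star\approx0.2645$ and $1/\alpha^\star\approx3.78$.

Informally, the phase matters for the following reason. The proximal map converts disagreement between nodes into a drift of their average. If the filter were self-adjoint, this drift would be paid for by a bounded potential, and its total over all step size scales would be bounded. A causal filter has a skew part, which lets the drift be renewed from one scale to the next. The angle $\phi$ measures how efficiently this can happen.

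## V. Noise Floor of IPDHG across Step Sizes

### A. A Lower Bound for General Networks

**Theorem 1.** *Let $b\in[7/8,1)$ and $\alpha>\alpha^\star(b)$. There is $c=c(b,\alpha)>0$ with the following property. Let $W$ satisfy Assumption 3 and $W_{ii}\le1/2$ for all $i$, and let $\gamma$ be such that $\lambda_{\min}(B)=b$. For every $\mu>0$ and every integer $N\ge1$, there is an instance of (SPP) with $L=\mu$ such that*

$$\Gamma(s)\ge cN^{-\alpha}\qquad\text{whenever }\ 2^{-N}\le\mu s\le\tfrac12 .$$

*In this instance $f_i=\frac\mu2(|x|^2-y^2)$ for all $i$, $r=0$, and $g$ is a maximum of finitely many linear functions. The dimension and $n$ can be taken polynomial in $m$, $\kappa_g$ and $N$.*

The theorem covers all regular graphs with uniform weights, including rings and tori, the topologies used in [1]. The proof works for every sufficiently large even $n$. The full gradient needed to switch oracles can therefore be made arbitrarily expensive.

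### B. A Matching Upper Bound

**Theorem 2.** *Let $W=J$ and suppose Assumptions 1–4 hold. There is $C=C(b)$ such that, for every integer $N\ge1$,*

$$\frac1N\sum_{k=0}^{N-1}\Gamma(2^{-k}s)\le C\kappa_f^2\Big(\frac1m+N^{-\alpha^\star}\Big).$$

The constant does not depend on the dimension, on $g$ and $r$, or on the heterogeneity of the data. In particular, the exponent in Theorem 1 cannot be lowered below $\alpha^\star$.

### C. Determining the Step Size for Linear Speedup

**Corollary 1.** *(i) Fix $A>0$ and $\alpha>\alpha^\star$. On every network of Theorem 1 with $m>A/c$, there is an instance on which every admissible step size with $\Gamma(s)\le A/m$ satisfies*

$$\mu s<2^{\,1-(cm/A)^{1/\alpha}}.$$

*(ii) For $W=J$ and every instance, at least half of the step sizes $2^{-k}\mu/(2L^2)$ with $0\le k<\lceil m^{1/\alpha^\star}\rceil$ satisfy $\Gamma\le4C\kappa_f^2/m$.*

*Proof.* For (i), take $N=\lceil(cm/A)^{1/\alpha}\rceil-1$ in Theorem 1. For (ii), combine Theorem 2 with Markov's inequality. ∎

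On the instance in (i) we have $E\bar y_t=(1-\mu s)^t\bar y_0$. So a run whose floor has a linear speedup needs at least $\exp(m^{1/\alpha^\star-o(1)})$ iterations merely to halve this mean. Reducing $\gamma$ makes matters worse, because $1/\alpha^\star=\Theta((1-b)^{-1/2})$.

## VI. Related Work

IPDHG extends NIDS [2] and Prox-LEAD [3] to saddle point problems. The stochastic guarantees in [1], [3], and for proximal gradient tracking in [4], do not show a linear speedup. Huang, Pu and Nedić [5] point to the bias of the proximal step as an obstacle. Yuan, Zaheer and Reddi [6] discuss related drawbacks of averaging proximal iterates.

Modified algorithms avoid the obstacle through large batches with repeated gossip [7], gradient averaging [8], or normal maps [5]. The last two reach a linear speedup after polynomially many iterations. Theorem 1 shows that no sharper analysis can give a polynomial step size threshold for the floor of IPDHG itself.

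Among negative results, the transient time of smooth decentralized SGD is polynomial, with a matching lower bound [9]. The steady-state lower bound for gradient tracking in [10] is polynomial in the inverse spectral gap. Olshevsky [11] shows that a subgradient method with non-smooth local functions can remain network dependent under the step size $1/\sqrt t$. Wang et al. [12] show that Push-Pull can lose its speedup on time-varying digraphs. Our lower bound holds on static networks with identical smooth local functions, for a whole range of step sizes at once. We know of no earlier bound of the form of Theorem 1 or Theorem 2.

Several ideas in the proofs are borrowed.

- Building a convex function from prescribed subgradients goes back to Rockafellar [13] and underlies performance estimation [14].
- The norm in Lemma 4 comes from Gordin's martingale approximation [15].
- The comparison with independent nodes is a propagation of chaos argument [16].
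- The weights in Appendix C form a Zames–Falb multiplier [17], applied here across step sizes instead of across time.
- The sublinear sum in Lemma 7 was suggested by Feischl's quasi-orthogonality theorem for non-symmetric Galerkin problems [18]. Vertical curves in the Heisenberg group [19] display a related geometric phenomenon.

## VII. Conclusion

Over $N$ scales of the step size, the guaranteed improvement on the noise floor bound of [1] is at most a factor $N^{\alpha^\star+o(1)}$. This exponent is exact on the complete graph.

The results concern IPDHG with constant step sizes, and they are not lower bounds for all algorithms. The hard instance depends on $N$ and on the network. The upper bound is proved only for the complete graph without compression. Whether sparse networks have a smaller exponent remains open, as does the endpoint $\alpha=\alpha^\star$ in Theorem 1.

## Appendix A. Basic Results and Inequalities

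Translate $z^\star$ to the origin. Then subtract $F(0)$ from every $F_{il}$, and replace $h$ by $h-h(0)+\langle F(0),\cdot\rangle$. The iterates $\mathbf z_t$ are merely translated. We may therefore assume

$$z^\star=0,\qquad F(0)=0,\qquad h\ge h(0)=0.$$

Extend the samples to all $t\in\mathbb Z$, and let $\mathcal F_t$ be generated by those drawn before time $t$. A *process* $X$ is a square integrable stacked vector $X_0$, depending on the samples, together with its time shifts $X_t$. It is *adapted* if $X_t$ is $\mathcal F_t$-measurable. Processes form a Hilbert space with inner product $\langle X,Y\rangle=\frac1m\sum_iE\langle X^i_0,Y^i_0\rangle$ and norm $\|\cdot\|$.

The delay $(SX)_t=X_{t-1}$ is unitary. We put $\mathcal K=\sum_{\tau\ge1}K_\tau S^\tau$, which equals $k_\beta(S)$ on the $\beta$-eigenspace of $B$.

### A.1 Proof of Lemma 2

Put $a=1-\beta$ and $q=1-\cos\omega$. For $|X|=1$ we have $|1-\beta X|^2=a^2+\beta|1-X|^2$, so $|k_\beta(X)|\le1$. Direct multiplication gives

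$$1-k_\beta(e^{\mathrm i\omega})=\frac{a^2+\beta q(2q-a)-\mathrm i\,\beta(2q-a)\sin\omega}{a^2+2\beta q}.\tag{4}$$

Since $a\beta q\le a^2/4+\beta q^2$, the real part of the numerator is at least $\frac34a^2+\beta q^2$. The real part of (4) is therefore at least $\min\{3/4,q/2\}\ge3q/8$, and it is positive if $a>0$. As $|1-X|^2=2q$, this proves (a).

Now take $\beta=b$ and $\omega\in[0,\pi]$. If $2q\le a$, the tangent of the absolute argument of (4) is at most

$$\frac{b\sqrt{2q}\,(a-2q)}{3a^2/4}\le\frac{0.52\,b}{\sqrt a}.$$

At $q=3a/2$, using $a\le1/8$, the tangent equals

$$\frac{2b\sqrt{3a(1-3a/4)}}{a(1+3b)}\ge\frac{0.82\,b}{\sqrt a}.$$

So the maximum in (3) is attained at some $\omega^\star\in(0,\pi)$ with $2q>1-b$.

For any $\beta$ and any $\omega\in(0,\pi)$ with $2q>a$, the argument of (4) is negative, and its absolute value has cotangent

$$\frac1{\sin\omega}\Big(q+\frac{a^2}{\beta(2q-a)}\Big).$$

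This decreases in $\beta$, which proves (b) and the formula in (c). For $\beta=b$ the cotangent is at least $q/\sin\omega\ge\sqrt a/2$. Together with the value at $q=3a/2$, this gives $\alpha^\star=\Theta(\sqrt{1-b})$. ∎

### A.2 Proof of Lemma 1 and Reduction to Additive Noise

For $0<\beta<1$, expanding the squares gives

$$|\beta(w-d)|^2+\frac\beta{1-\beta}|\beta d+(1-\beta)w|^2=\beta\Big(|w|^2+\frac\beta{1-\beta}|d|^2\Big).\tag{5}$$

Let $|\cdot|_M$ be the norm weighted by $M=B(I-B)^\dagger$ on vectors with zero node average. Every $\mathbf d_t$ is such a vector. The proximal map is nonexpansive, so the differences between any two runs of (1), even with different gradients, satisfy

$$|\Delta\mathbf z_{t+1}|^2+|\Delta\mathbf d_{t+1}|_M^2\le|\Delta\mathbf w_t|^2+b_2|\Delta\mathbf d_t|^2_M.\tag{6}$$

For two runs on the same instance with the same samples,

$$E|\Delta\mathbf w_t|^2\le(1-2\mu s+s^2L^2)E|\Delta\mathbf z_t|^2\le(1-\mu s)E|\Delta\mathbf z_t|^2.$$

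Thus (1) is a strict contraction in mean square. Runs started from a fixed state at time $-T$ converge in $L^2$, as $T\to\infty$, to an adapted stationary solution $Z$. This solution attracts every run, so $V(s)=\|Z\|^2$. This proves the first claim of Lemma 1.

The *additive model* of an instance replaces $F_{il}(z)$ by $\mu z+F_{il}(0)$. Let $Z'$ be its stationary solution.

**Lemma 3.** $\|Z\|\le4\kappa_f\|Z'\|$.

*Proof.* Let $\mathcal G(\cdot)$ denote the sampled operator. Put

$$\Delta=Z-Z',\qquad P_1=\mathcal G(Z)-\mathcal G(Z'),\qquad P_2=\mathcal G(Z')-\mathcal G(0)-\mu Z'.$$

By Assumption 1 and adaptedness, $\langle P_1,\Delta\rangle\ge\mu\|\Delta\|^2$, $\|P_1\|\le L\|\Delta\|$ and $\|P_2\|^2\le(L^2-\mu^2)\|Z'\|^2$. By (6) and stationarity, $\|\Delta\|\le\|\Delta-s(P_1+P_2)\|$. Expanding and using $2sL^2\le\mu$ gives

$$\|\Delta\|^2\le2\kappa_f\|\Delta\|\|Z'\|+\|Z'\|^2.$$

Hence $\|\Delta\|\le3\kappa_f\|Z'\|$. ∎

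Put $\epsilon=\mu s\le1/2$, $\zeta=Z'/s$ and $\xi^i_t=F_{il^i_t}(0)-F_i(0)$, so that $\|\xi\|=\sigma$. The constant vector $(F_i(0))_i$ has zero node average, so $\mathcal K$ annihilates it. By (2), the additive model satisfies

$$p+\mathcal L_\epsilon\zeta+\mathcal K\xi=0,\qquad p^i_t\in\partial h(s\zeta^i_t),\qquad \mathcal L_\epsilon=I-(1-\epsilon)\mathcal K.\tag{7}$$

Its normalized floor is $\epsilon\|\zeta\|^2/\sigma^2$.

Suppose $h=0$. Then $\bar\zeta_{t+1}=(1-\epsilon)\bar\zeta_t-\bar\xi_t$, which gives $\epsilon\|\bar\zeta\|^2\le\sigma^2/m$. On the other eigenspaces, apply (5) with $w=(1-\epsilon)\zeta-\xi$ and the corresponding stationary multiplier $d$. The energy $\mathcal E=\|(I-J)\zeta\|^2+\|d\|_M^2$ satisfies $\mathcal E\le b_2(\mathcal E+\sigma^2)$, so $\mathcal E\le\sigma^2\kappa_g/(1-b)$. With Lemma 3, this completes the proof of Lemma 1. ∎

### A.3 A Stability Estimate

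For an adapted process $R$, let $\|R\|_*=\sum_{j\ge0}\big(E\,|E[R_0\mid\mathcal F_{-j}]|^2\big)^{1/2}$.

**Lemma 4.** *Let $\zeta',p'$ be adapted processes with $p'^{\,i}_t\in\partial h(s\zeta'^{\,i}_t)$. Suppose that $p'+\mathcal L_\epsilon\zeta'+\mathcal K\xi=R+R'$ with $R$ adapted. Then the solution of (7) satisfies*

$$\epsilon\|\zeta'-\zeta\|^2\le6\|R\|_*^2+\|R'\|^2/\epsilon.$$

*Proof.* Assume $\|R\|_*<\infty$ and put $\Delta=\zeta'-\zeta$. Note that $\mathcal L_\epsilon=\epsilon I+(1-\epsilon)(I-\mathcal K)$. Lemma 2(a), the spectral theorem and the monotonicity of $\partial h$ give

$$\epsilon\|\Delta\|^2+\tfrac3{32}\|(I-S)\Delta\|^2\le\langle\mathcal L_\epsilon\Delta,\Delta\rangle\le\langle R+R',\Delta\rangle.$$

Since $\Delta$ is adapted, $\langle R,S^j\Delta\rangle\to0$ as $j\to\infty$. Conditioning on $\mathcal F_{-j}$ in the $j$-th term then gives

$$\langle R,\Delta\rangle=\sum_{j\ge0}\langle R,S^j(I-S)\Delta\rangle\le\|R\|_*\|(I-S)\Delta\|.$$

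Hence $\epsilon\|\Delta\|^2\le\frac83\|R\|_*^2+\|R'\|\|\Delta\|$, and Young's inequality finishes the proof. ∎

## Appendix B. Proof of Theorem 1

We prescribe an approximate stationary solution at each of $N+1$ step sizes. We then find one convex function consistent with all of them. We may assume $\alpha<1$. Constants in this appendix depend only on $b$ and $\alpha$.

### B.1 Parameters Setting

Write $\omega=\omega^\star$. We have $\phi+\pi\alpha/2>\pi/2$. By Lemma 2(b) and compactness, there is $c_0\in(0,1]$ such that

$$\operatorname{Re}\big[e^{-\mathrm i\pi\alpha/2}(1-k_\beta(e^{\mathrm i\omega}))\big]\le-2c_0\qquad\text{for all }\beta\in[b,1].$$

For an integer $\tau_0$ and a node $i$, define

$$\lambda_i=1-\sum_{1\le\tau<\tau_0}\Big(1-\frac\tau{\tau_0}\Big)(K_\tau)_{ii}\,e^{\mathrm i\omega\tau}.$$

This is a convex combination, over the eigenvalues $\beta$ of $B$, of the Fejér means of $1-k_\beta$ at $\omega$. These functions are bounded by $2$ and equicontinuous at $e^{\mathrm i\omega}\ne1$. Their Fejér means therefore converge there uniformly in $\beta\in[b,1]$. We can thus fix $\tau_0=\tau_0(b,\alpha)$ such that

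$$|\lambda_i|\le2,\qquad\operatorname{Re}\big[e^{-\mathrm i\pi\alpha/2}\lambda_i\big]\le-c_0\qquad\text{for all }i.\tag{8}$$

Set

$$c_1=\frac{(b/2)^{\tau_0}(1-b)^2}{16},\qquad\rho=\frac{c_1}{13},\qquad\vartheta=\frac{\rho^2c_0^2}{4N^{\alpha}},\qquad\Lambda=1+\frac4{c_0}.$$

For $0\le k\le N$, set $u_k=6\Lambda^k$ and $\epsilon_k=\vartheta/u_k^2$.

For $0<\alpha<1$, the function $e^{-\lambda^\alpha}$ is the Laplace transform of a probability law on $[0,\infty)$ [20]. After rescaling, the characteristic function of that law is

$$\Phi(\ell)=\exp\Big(-\frac{c_0}2\Big(\frac{|\ell|}N\Big)^{\alpha}e^{-\mathrm i\,\operatorname{sgn}(\ell)\pi\alpha/2}\Big).$$

It is positive definite. Hence there are unit vectors $Y_0,\dots,Y_N\in\mathbb C^{N+1}$ with $Y_j^*Y_k=\Phi(k-j)$.

Regard $\mathcal H=\mathbb R\times\mathbb C^{N+1}$ as a real Euclidean space. Let $\theta_1=1/2$ and $\theta_\tau=-2^{-\tau}$ for $\tau\ge2$. For $1\le\tau\le\tau_0$, define

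$$\psi_k(\tau)=\rho\,\big(\theta_\tau,\ \tau_0^{-1/2}e^{-\mathrm i\omega\tau}Y_k\big)\in\mathcal H.$$

Then $\sum_\tau|\psi_k(\tau)|^2\le2\rho^2$.

### B.2 The Instance

An integer $\tau_1\ge\tau_0$ and an even $n$ will be chosen in B.3. Split $\mathbb R^{mn/2}$ into $m$ coordinate blocks of equal size. Let $v_{i1},\dots,v_{in}$ be the basis vectors of block $i$ and their negatives. Take $x=(u,x')\in\mathbb R\times(\mathbb R^{mn/2}\otimes\mathcal H)$ and $y\in\mathbb R$, and let

$$f_{il}(x,y)=\tfrac\mu2(|x|^2-y^2)-\langle v_{il}\otimes(1,0),x'\rangle+(-1)^ly.$$

We take $r=0$, and $g$ will satisfy $g\ge g(0)=0$. Then $z^\star=0$, $\sigma^2=2$, and the instance is its own additive model.

The $x$ and $y$ iterations decouple. Until the last paragraph of B.3 we consider only $x$. Its noise is $\xi^i_t=-v^i_t\otimes(1,0)$, where $v^i_t=v_{il^i_t}$.

Let $G_t$ be the event that, for every node $i$, the vectors $v^i_{t-\tau}$ with $1\le\tau\le\tau_0+\tau_1$ are mutually orthogonal. A union bound gives $P(G_t^c)\le4m\tau_1^2/n$. Put

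$$\mathcal K'=\sum_{\tau\le\tau_1}K_\tau S^\tau,\qquad\eta^{k,i}_t=\sum_{\tau=1}^{\tau_0}v^i_{t-\tau}\otimes\psi_k(\tau).$$

Define the adapted processes

$$\zeta^k=\big(u_k,\ 1_G\,\eta^k\big),\qquad p^k=1_G\,\big(-\vartheta/u_k,\ \mathcal K'(\eta^k-\xi)-\eta^k\big).\tag{9}$$

Let $\mathcal P$ be the finite set of values of $(\zeta^{k,i}_0,p^{k,i}_0)$ over all scales, nodes and sample histories. Define

$$g(x)=\max_{(\tilde\zeta,\tilde p)\in\mathcal P}\langle\tilde p,x\rangle.$$

The value $\tilde p=0$ occurs, so $g\ge g(0)=0$. Also, $\partial g(sx)=\partial g(x)$ for $s>0$.

**Lemma 5.** *Every $(\zeta,p)\in\mathcal P$ satisfies $p\in\partial g(\zeta)$.*

*Proof.* We must show that $\langle\tilde p-p,\zeta\rangle\le0$ for every $(\tilde\zeta,\tilde p)\in\mathcal P$. If $(\zeta,p)$ comes from $G_0^c$, then $p=0$ and $\zeta$ has only a positive $u$-coordinate, so the claim is clear.

Otherwise, let $(\zeta,p)$ come from scale $j$, node $i$ and a history $v$ in $G_0$. Let $\tilde p$ come from scale $k$, node $i'$ and a history $\tilde v$. If $\tilde v\in G_0$, then

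$$\langle\tilde p,\zeta\rangle=-\vartheta\Lambda^{j-k}+\rho\,Q_1+Q_2,\tag{10}$$

where

$$Q_1=\sum_{\tau\le\tau_0}\theta_\tau\sum_{\tau'\le\tau_1}(K_{\tau'})_{i'i}\,\langle v^i_{-\tau},\tilde v^i_{-\tau'}\rangle$$

and $Q_2$ is the contribution of $(\mathcal K'-I)\eta^k$. If $\tilde v\notin G_0$, replace all three terms in (10) by zero.

The matrices $-K_\tau$, $\tau\ge2$, are positive semidefinite and their sum is at most $I$. Hence $\sum_{\tau\ge1}|(K_\tau)_{i'i}|\le2$. Only block $i$ contributes to $Q_2$, so $|Q_2|\le3\cdot2\rho^2=6\rho^2$.

Put $A_\tau=|(K_\tau)_{ii}|$. We have $A_1\ge7/8$, and $\|K_\tau\|\le1/8$ for $\tau\ge2$. The condition $W_{ii}\le1/2$ gives $1-B_{ii}\ge\gamma/4\ge(1-b)/4$. For $\tau\ge2$ it follows that

$$A_\tau-A_{\tau+1}=\big((I-B)^2B^{\tau-1}\big)_{ii}\ge b^{\tau-1}(1-B_{ii})^2\ge b^{\tau-1}(1-b)^2/16.$$

Thus $(A_\tau)$ is decreasing, and its first $\tau_0$ gaps are at least $2^{\tau_0}c_1$.

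Call $\tilde p$ *matched* if $\tilde v\in G_0$, $i'=i$, and $\tilde v^i_{-\tau}=v^i_{-\tau}$ for all $\tau\le\tau_0$. In that case $Q_1$ equals $Q^\star:=\sum_{\tau\le\tau_0}2^{-\tau}A_\tau\ge7/16$. The vector $p$ itself is matched.

**Case I: $\tilde p$ is not matched.** We claim that $Q_1\le Q^\star-c_1$. This is clear if $\tilde v\notin G_0$.

Otherwise, each inner sum in $Q_1$ has at most one nonzero term, and distinct $\tau$ use distinct $\tau'$. If $i'\ne i$, every $|(K_{\tau'})_{i'i}|$ is at most $1/8$. Then $Q_1\le1/8$ and the claim holds.

If $i'=i$, write $Q_1=\sum_{\tau\le\tau_0}2^{-\tau}A'_\tau$, where $A'_\tau$ is the inner sum times the sign of $\theta_\tau$. Every partial sum of $(A'_\tau)$ is at most the corresponding partial sum of $(A_\tau)$. At the first index $\tau$ where the two histories of node $i$ differ, $A'_\tau\le A_{\tau+1}$. The partial sum up to that index therefore falls short by at least $2^{\tau_0}c_1$. Summation by parts gives each partial sum a weight of at least $2^{-\tau_0}$, which proves the claim.

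By (10) and $\vartheta\le\rho^2$,

$$\langle\tilde p-p,\zeta\rangle\le\vartheta-\rho c_1+12\rho^2\le0.$$

**Case II: $\tilde p$ is matched.** By orthogonality,

$$Q_2=\sum_{\tau\le\tau_0}\Big\langle\sum_{\tau'<\tau}(K_{\tau'})_{ii}\,\psi_k(\tau-\tau')-\psi_k(\tau),\ \psi_j(\tau)\Big\rangle=C_i-\rho^2\operatorname{Re}\big[\lambda_i\Phi(k-j)\big].$$

Here $C_i$ comes from the real coordinate of $\mathcal H$ and depends only on $i$. With $\ell=k-j$, we obtain

$$\langle\tilde p-p,\zeta\rangle=\vartheta(1-\Lambda^{-\ell})+\rho^2\operatorname{Re}\big[\lambda_i(1-\Phi(\ell))\big].\tag{11}$$

This vanishes for $\ell=0$. For $\ell\ne0$, put $\chi=\frac{c_0}2(|\ell|/N)^\alpha\le c_0/2$. Recall that $|1-e^{-X}|\le|X|$ and $|1-e^{-X}-X|\le|X|^2/2$ when $\operatorname{Re}X\ge0$.

- If $\ell>0$, then (8) bounds the last term of (11) by $\rho^2(-c_0\chi+\chi^2)\le-\rho^2c_0\chi/2\le-\vartheta$.
- If $\ell<0$, that term is at most $2\rho^2\chi\le4|\ell|\vartheta/c_0\le\vartheta(\Lambda^{|\ell|}-1)$.

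In both cases (11) is nonpositive. ∎

### B.3 Finishing the Proof

**The step sizes $\epsilon_k$.** Substituting (9) gives $p^k+\mathcal L_{\epsilon_k}\zeta^k+\mathcal K\xi=R+R'$, where

$$R=\Big(0,\ \ \mathcal K'(1_{G^c}\eta^k)-1_{G^c}\mathcal K'(\eta^k-\xi)-\sum_{\tau>\tau_1}K_\tau S^\tau(1_G\eta^k-\xi)\Big),$$

$$R'=\Big(\frac\vartheta{u_k}1_{G^c},\ \ \epsilon_k\mathcal K(1_G\eta^k)\Big).$$

Negating all the vectors $v^i_t$ preserves their law and the events $G_t$, and it negates each term of $R$. Each term therefore has mean zero. A mean zero process $X$ that depends only on the last $\ell$ rounds of samples has $\|X\|_*\le\ell\|X\|$.

The first two terms of $R$ depend on at most $3\tau_1$ rounds, and the $\tau$-th summand on at most $3\tau$ rounds. The processes $\eta^k$ and $\xi$ are pointwise bounded by a constant, and $\|K_\tau\|\le b_2^{\tau-1}$. Using also $\|\mathcal K\|\le1$ and $\epsilon_k\le\vartheta/36$, we obtain

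$$\|R\|_*\le C\tau_1^2\,P(G_0^c)^{1/2}+C\sum_{\tau>\tau_1}\tau b_2^{\tau-1},\qquad\frac{\|R'\|^2}{\epsilon_k}\le\vartheta\,P(G_0^c)+\frac\vartheta{18}.$$

Choose $\tau_1$, and then $n$, so large that $6\|R\|_*^2+\|R'\|^2/\epsilon_k\le\vartheta/4$. It suffices to take $\tau_1=O(\kappa_g\log(2\kappa_gN))$ and $n$ polynomial in $m$, $\kappa_g$ and $N$.

Let $\zeta_\epsilon$ be the $x$-part of the solution of (7). Lemmas 4 and 5 give $\epsilon_k\|\zeta_{\epsilon_k}-\zeta^k\|^2\le\vartheta/4$. Since $\epsilon_k\|\zeta^k\|^2\ge\epsilon_ku_k^2=\vartheta$, we conclude that

$$\epsilon_k\|\zeta_{\epsilon_k}\|^2\ge\vartheta/4.$$

**Intermediate step sizes.** Let $\Lambda^{-2}\epsilon_k\le\epsilon\le\epsilon_k$. Because $\partial g$ is scale invariant, we may apply Lemma 4 at $\epsilon_k$ with $\zeta'=\zeta_\epsilon$, $R=0$ and $R'=(\epsilon_k-\epsilon)\mathcal K\zeta_\epsilon$. This gives $\|\zeta_{\epsilon_k}\|\le2\|\zeta_\epsilon\|$. Therefore

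$$\Gamma(s)\ge\frac{\epsilon\|\zeta_\epsilon\|^2}2\ge\frac{\vartheta}{32\Lambda^2}.$$

These intervals cover $[\epsilon_N,\epsilon_0]$, and $\epsilon_N\le2^{-N}$.

**Large step sizes.** Let $\epsilon\ge\epsilon_0=\vartheta/36$. The conditional variance of $y^i_{t+1}$ given $\mathcal F_t$ is at least $s^2B_{ii}^2\ge\frac34s^2$. Hence $\Gamma(s)\ge3\epsilon/8\ge\vartheta/96$.

Since $\vartheta$ is a constant multiple of $N^{-\alpha}$, Theorem 1 follows. ∎

## Appendix C. Proof of Theorem 2

By Lemma 3, it suffices to treat the additive model. Constants $C$ in this appendix depend only on $b$. Put $\mathcal K_b=k_b(S)$ and $\mathcal L=I-\mathcal K_b$. By Lemma 2(a), $\mathcal L$ is bounded and $\langle\mathcal LX,X\rangle\ge\|X\|^2/C$. Since $W=J$,

$$\mathcal K=\mathcal K_b+\sum_{\tau\ge1}(1-b)b^{\tau-1}S^\tau J.\tag{12}$$

### C.1 A Reference Process with Independent Nodes

Let $\mathbb H$ be the closed subspace of adapted processes whose $i$-th component depends only on the samples of node $i$. Write $\zeta'\in\mathbb H$ as $\zeta'=o+\eta$, where $o=E\bar\zeta'_0$ is a deterministic offset common to all nodes. Consider the equation

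$$p+\mathcal L\eta+\epsilon o+\mathcal K_b\xi=0,\qquad p^i_t\in\partial h(s\zeta'^{\,i}_t).\tag{13}$$

The linear map $\zeta'\mapsto\mathcal L\eta+\epsilon o$ is bounded and strongly monotone on $\mathbb H$, and $\mathcal K_b\xi\in\mathbb H$. The pointwise proximal map preserves $\mathbb H$. A forward-backward step with a small enough step size is therefore a contraction on $\mathbb H$, and its fixed point solves (13).

Let $H_s(\zeta')=\frac1{ms}\sum_iE\,h(s\zeta'^{\,i}_0)$. Pair (13) with $\zeta'$ and use $0\le H_s(\zeta')\le\langle p,\zeta'\rangle$. This gives

$$H_s(\zeta')+\langle\mathcal L\eta,\eta\rangle+\epsilon|o|^2\le\sigma\|\eta\|,$$

and consequently

$$H_s(\zeta')+\|\eta\|^2+\epsilon|o|^2\le C\sigma^2.\tag{14}$$

**Lemma 6.** *The solution of (7) satisfies $\epsilon\|\zeta\|^2\le C(\epsilon|o|^2+\epsilon\sigma^2+\sigma^2/m)$.*

*Proof.* By (12) and (13), $p+\mathcal L_\epsilon\zeta'+\mathcal K\xi=R+R'$ with

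$$R=\sum_{\tau\ge1}(1-b)b^{\tau-1}S^\tau J(\xi-\eta),\qquad R'=\epsilon\mathcal K\eta.$$

By Lemma 4 and (14), it suffices to show that $\|R\|_*\le C\sigma/\sqrt m$.

Fix a node $i$. Put $w=\eta^i-\xi^i$ and $d_t=\sum_{\tau\ge1}(1-b)b^{\tau-1}w_{t-\tau}$. Equation (13) says that

$$o+\eta^i_{t+1}=s^{-1}\operatorname{prox}_{sh}\big(s[(1-\epsilon)o+b(w_t-d_t)]\big),\qquad d_{t+1}=bd_t+(1-b)w_t.$$

Replace the samples drawn before time $-j$ by an independent copy. By (5), the quantity $|\Delta\eta^i|^2+\frac b{1-b}|\Delta d|^2$ contracts by the factor $b$ in each of the $j$ steps from time $-j$ to time $0$. Jensen's inequality then gives

$$E\big|E[\eta^i_0\mid\mathcal F_{-j}]-E\eta^i_0\big|^2\le Cb^j\big(E|\eta^i_0|^2+E|\xi^i_0|^2\big).$$

The nodes are independent and $E\bar\eta_0=0$. Hence $E|E[\bar\eta_0\mid\mathcal F_{-j}]|^2\le Cb^j\sigma^2/m$ for all $j\ge0$. The vectors $\bar\xi_t$ are independent and centered, with variance $\sigma^2/m$. It follows that $\|S^\tau J(\xi-\eta)\|_*\le C\tau\sigma/\sqrt m$. Summing with the geometric weights in $R$ completes the proof. ∎

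### C.2 Summing over Step Sizes

For $0\le k\le N$, put $s_k=2^{-k}s$ and $\epsilon_k=\mu s_k$. Let $\zeta^k=o^k+\eta^k$ and $p^k$ solve (13) at step size $s_k$, all with the same samples. Put $\vartheta_k=\epsilon_k|o^k|^2$.

**Lemma 7.** $\sum_{k<N}\vartheta_k\le C\sigma^2N^{1-\alpha^\star}$.

*Proof.* Since $h$ is convex and $h(0)=0$, the functional $H_s$ is nondecreasing in $s$. So for $j<k$,

$$H_{s_j}(\zeta^j)\ge H_{s_k}(\zeta^j)\ge H_{s_k}(\zeta^k)+\langle p^k,\zeta^j-\zeta^k\rangle.$$

Substitute $p^k$ from (13), and use

$$\epsilon_k\langle o^k,o^k-o^j\rangle\ge\tfrac{\epsilon_k}2\big(|o^k|^2-|o^j|^2\big)\ge\tfrac12\vartheta_k-\tfrac14\vartheta_j.$$

With $\mathcal E_k=H_{s_k}(\zeta^k)+\langle\mathcal K_b\xi,\eta^k\rangle+\frac12\vartheta_k$, we obtain

$$\tfrac14\vartheta_j+\langle\mathcal L\eta^k,\eta^k-\eta^j\rangle\le\mathcal E_j-\mathcal E_k\qquad(j<k).\tag{15}$$

By (14), $|\mathcal E_k|\le C\sigma^2$.

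Write $1-(1-X)^{\alpha^\star}=\sum_{\ell\ge1}a_\ell X^\ell$. The coefficients are positive and sum to $1$, and $a_1=\alpha^\star$. Their tails satisfy

$$\bar a_k:=\sum_{\ell>k}a_\ell=\prod_{\ell=1}^k\Big(1-\frac{\alpha^\star}\ell\Big)\le(k+1)^{-\alpha^\star}.$$

Multiply (15) by $a_{k-j}$ and sum over $0\le j<k\le N$. This gives

$$\frac{\alpha^\star}4\sum_{j<N}\vartheta_j+\Sigma\le\sum_{k=0}^N\Big[(\bar a_k-\bar a_{N-k})\mathcal E_k+\bar a_k\langle\mathcal L\eta^k,\eta^k\rangle\Big]\le C\sigma^2N^{1-\alpha^\star},$$

where

$$\Sigma=\sum_{k=0}^N\Big\langle\mathcal L\eta^k,\ \eta^k-\sum_{j<k}a_{k-j}\eta^j\Big\rangle.$$

It remains to show that $\Sigma\ge0$. Extend $\boldsymbol\eta=(\eta^k)$ by zero to all $k\in\mathbb Z$, and let $T$ be the delay in $k$. Then

$$\Sigma=\big\langle(I-k_b(S))\boldsymbol\eta,\ (I-T)^{\alpha^\star}\boldsymbol\eta\big\rangle.$$

The operators $S$ and $T$ are commuting unitaries. By the spectral theorem, $\Sigma$ is the integral of

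$$\operatorname{Re}\Big[\big(1-k_b(e^{\mathrm i\omega})\big)\,\overline{(1-e^{\mathrm i\theta})^{\alpha^\star}}\Big]$$

against a nonnegative measure in $(\omega,\theta)$. The first factor has absolute argument at most $\phi$, and the second at most $\pi\alpha^\star/2$. By (3), these bounds add up to $\pi/2$. The integrand is therefore nonnegative. ∎

Finally, sum Lemma 6 over $k<N$, using Lemma 7 and $\sum_k\epsilon_k\le1$. Together with Lemma 3, this yields

$$\sum_{k<N}\Gamma(2^{-k}s)\le C\kappa_f^2\Big(\frac Nm+N^{1-\alpha^\star}\Big),$$

which is Theorem 2. ∎
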